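# A Short Complexity Proof for Interior-Point Smoothing of Volatility Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the wide-neighborhood interior-point algorithm that Neto, Sardy and Tseng use for $\ell_1$-penalized volatility smoothing. It applies to separable convex programs in $Q$ variables whose terms have concave derivatives and satisfy a curvature condition with constant $\kappa$. Their theorem says that, from a starting point in the neighborhood, an acceptable step always exists, and that $O((\kappa Q^{3/2}+Q)L)$ such steps reduce the duality gap by a factor $e^{L}$. We prove it from one sum-of-squares identity, without any auxiliary result on interior-point methods. The same proof gives $O((1+\kappa)QL)$ once one constant in the acceptance test is changed. For the Gaussian log-volatility subproblem with fixed persistence and $T$ nonzero returns, this change lowers the iteration bound from $O(T^{3/2}L)$ to $O(TL)$.

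*Keywords*: $\ell_1$ penalty, stochastic volatility, entropic optimization, interior-point method, wide neighborhood, iteration complexity.

*JEL classification*: C14, C22, C61.

# 1 Introduction

Suppose that the returns of an asset follow $y_t=\exp(h_t)\epsilon_t$, $t=1,\ldots,T$, with independent standard Gaussian $\epsilon_t$. To recover a log-volatility $h_t$ that may jump, Neto, Sardy and Tseng (2009) minimize a penalized likelihood. For a fixed persistence $\phi$ and a penalty $\lambda>0$, their problem is

$$
\min_{\mathbf h,\mu}\ \sum_{t=1}^T\Big(h_t+\tfrac12y_t^2e^{-2h_t}\Big)+\lambda\sum_{t=2}^T|h_t-\mu-\phi(h_{t-1}-\mu)|. \tag{1}
$$

They solve its dual by following the central path in a wide neighborhood. Their main theorem bounds the number of iterations for a class of separable convex programs in $Q$ variables that contains this dual. Our aim is a simpler proof of that theorem for the whole class.

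For linear programs, the analysis of the wide neighborhood goes back to Kojima, Mizuno and Yoshise (1989) and Mizuno, Todd and Ye (1993); see also Wright (1997, Chapter 5). Entropic objectives were treated by Tseng (1992), Potra and Ye (1993) and Zhu (1992), whose scaled Lipschitz condition is a relative of the curvature condition used here. Other long-step or wide-neighborhood methods for nonlinear problems were studied by Jansen, Roos, Terlaky and Yoshise (1997), Sun and Zhao (1998) and Lesaja (2002). Sun and Zhao already obtain a bound linear in the dimension for certain monotone variational inequalities, so we do not claim that order as new in itself.

The only earlier proof of the present theorem that we know is that of Neto et al. (2009, Appendix D). It makes four separate estimates:

1. The vector of products of primal and dual directions is bounded through Wright (1997, Lemma 5.3).
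2. The relative primal step is bounded in terms of the Newton residual by the Cauchy–Schwarz inequality.
3. The residual is bounded by maximizing a convex function over a simplex.
4. The curvature term is bounded by passing from an $\ell_1$ norm to an $\ell_2$ norm, at the cost of a factor $\sqrt Q$.

We replace all four by one identity. We express the scaled primal and dual directions through their half-sum and half-difference, a device familiar from full-Newton-step methods for linear programming (Jansen, Roos, Terlaky and Vial 1996, Darvay 2003). In the linear case these two vectors have equal length. In the convex case their squared lengths differ by exactly the curvature term that governs the nonlinear error. If this term is kept in the identity, each quantity to be controlled is a single summand of a nonnegative sum with a known total. The proof then ends with the standard comparison of the smallest complementarity product with the average one.

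Section 2 describes the algorithm and states the theorem. Section 3 applies it to (1), and Section 4 concludes. The theorem is proved in Appendix A. Appendices B and C treat the entropy function and the backtracking rule.

# 2 The optimization method

## 2.1 Problem formulation

Consider

$$
\min\ \sum_{t=1}^Q q_t(x_t)\quad\text{s.t.}\quad A\mathbf x=\mathbf b,\ \ \mathbf x\ge\mathbf 0. \tag{2}
$$

We keep the assumptions of Neto et al. (2009). Each $q_t$ is convex and continuous on $[0,\infty)$ and twice differentiable on $(0,\infty)$, and $q_t'$ is concave. In addition, there are constants $\kappa\ge0$ and $0<\rho<1$ such that

$$
(\xi+\eta)\big(q_t'(\xi+\eta)-q_t'(\xi)-q_t''(\xi)\eta\big)\ \ge\ -\kappa\,q_t''(\xi)\eta^2
\qquad\text{for }\xi>0,\ |\eta|\le\rho\xi. \tag{3}
$$

We write $q'(\mathbf x)$ for the gradient of the objective and $q''(\mathbf x)$ for its diagonal Hessian.

## 2.2 Wide neighborhood

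To a point $\mathbf x>\mathbf 0$ and a multiplier $\mathbf u$, associate

$$
\mathbf s=q'(\mathbf x)-A^\top\mathbf u,\qquad \varepsilon=\mathbf x^\top\mathbf s/Q.
$$

For $0<\tau<1$, the wide neighborhood of the central path is

$$
\mathcal N(\tau)=\{(\mathbf x,\mathbf u)\mid A\mathbf x=\mathbf b,\ \mathbf x>\mathbf 0,\ x_ts_t\ge\tau\varepsilon\ \text{for all }t\}.
$$

On this set $Q\varepsilon$ is the duality gap.

## 2.3 Primal-dual interior-point algorithm

Fix a centering parameter $0<\delta<1$ and a reference step $0<\alpha_0<1$, and put

$$
\nu=(1-\delta)(1-\rho),\qquad \gamma=\frac14\Big(\frac{\delta^2}{\tau}-2\delta+1\Big).
$$

Since $4\gamma\tau=(1-\tau)\delta^2+\tau(1-\delta)^2$, we have $0<4\gamma\tau<1$.

The algorithm starts in $\mathcal N(\tau)$ with $\varepsilon=\varepsilon^{\rm init}$ and stops when $\varepsilon\le\varepsilon^{\rm final}$, where $0<\varepsilon^{\rm final}<\varepsilon^{\rm init}$. With $X=\operatorname{diag}(\mathbf x)$ and $S=\operatorname{diag}(\mathbf s)$, an iteration first solves

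$$
Sd_x+Xd_s=\delta\varepsilon\mathbf 1-X\mathbf s,\qquad Ad_x=\mathbf 0,\qquad d_s=q''(\mathbf x)d_x-A^\top d_u. \tag{4}
$$

A solution exists because (4) is the optimality condition for minimizing, over the null space of $A$, a quadratic with positive definite Hessian $X^{-1}S+q''(\mathbf x)$.

Let $\mathbf x[\alpha]=\mathbf x+\alpha d_x$ and $\mathbf u[\alpha]=\mathbf u+\alpha d_u$, with associated $\mathbf s[\alpha]$ and $\varepsilon[\alpha]$ as in Section 2.2. Call the step $\alpha$ *acceptable* if

$$
(\mathbf x[\alpha],\mathbf u[\alpha])\in\mathcal N(\tau)\qquad\text{and}\qquad\varepsilon[\alpha]\le(1-\alpha_0\nu)\varepsilon. \tag{5}
$$

The iteration ends by taking an acceptable step. Neto et al. use the reference step $\alpha_0=\bar\alpha$, where, with $\vartheta=\sqrt2\,\gamma$,

$$
\bar\alpha=\min\left\{\frac{\rho\tau}{Q},\ \frac{\delta(1-\tau)}{\vartheta(\kappa Q^{3/2}+Q+\tau Q^{1/2})},\ \frac{\rho(1-\delta)}{\vartheta Q^{1/2}}\right\}. \tag{6}
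$$

## 2.4 Iteration complexity

Let $L=\log(\varepsilon^{\rm init}/\varepsilon^{\rm final})$, $K=\max\{1,\kappa\}$ and

$$
\hat\alpha=\min\left\{\frac{\rho\tau}{\sqrt Q},\ \frac{\delta(1-\tau)}{\gamma(KQ+\tau)},\ \frac{\rho(1-\delta)}{\gamma}\right\}. \tag{7}
$$

**Theorem.** *Under the assumptions of Section 2.1, let $0<\alpha_0\le\hat\alpha$. At every point of $\mathcal N(\tau)$ with $\varepsilon>0$, all steps $\alpha\in[\alpha_0,\hat\alpha]$ are acceptable. Started in $\mathcal N(\tau)$, and whichever acceptable steps it takes, the algorithm stops after at most $\lceil L/(\alpha_0\nu)\rceil$ iterations.*

Each entry of (6) is at most the corresponding entry of (7), so $\bar\alpha\le\hat\alpha$. The choice $\alpha_0=\bar\alpha$ therefore gives the theorem of Neto et al. with its original constants: the step $\bar\alpha$ is acceptable, and the number of iterations is

$$
O\big((\kappa Q^{3/2}+Q)L\big).
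$$

The choice $\alpha_0=\hat\alpha$ gives

$$
O\big((1+\kappa)QL\big).
$$

The implied constants depend only on $\tau$, $\delta$ and $\rho$.

Neto et al. search for an acceptable step among $1,\varrho,\varrho^2,\ldots$, with $0<\varrho<1$. This sequence may skip the reference step, a point that their analysis does not address. Appendix C shows that the search succeeds whenever $\rho(1+\varrho)\ge1$, which covers their values $\rho=0.99$ and $\varrho=0.7$. It also shows that the search can fail when $\varrho$ is very small. For arbitrary parameters, the theorem shows that it is enough to try $\alpha_0$ before any smaller step.

# 3 Application to volatility smoothing

Assume that $\phi\ne1$ and that all $y_t\ne0$. Put $(B_\phi\mathbf h)_t=h_{t+1}-\phi h_t$ and $c_t=-1-\log y_t^2$. In (1), substitute

$$
h+\tfrac12y_t^2e^{-2h}=\max_{z\ge0}\big\{(1-z)h-\tfrac12(z\log z+c_tz)\big\},\qquad \lambda|v|=\max_{|w|\le\lambda}(-wv).
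$$

Minimizing the resulting Lagrangian over $(\mathbf h,\mu)$ gives, up to a factor $-\tfrac12$ in the objective, the dual used by Neto et al.:

$$
\min\ \sum_{t=1}^T(z_t\log z_t+c_tz_t)\quad\text{s.t.}\quad \mathbf z+B_\phi^\top\mathbf w=\mathbf 1,\ \ \mathbf 1^\top\mathbf w=0,\ \ \|\mathbf w\|_\infty\le\lambda,\ \ \mathbf z\ge\mathbf 0. \tag{8}
$$

In the variables $\mathbf x=(\mathbf z,\lambda\mathbf 1-\mathbf w,\lambda\mathbf 1+\mathbf w)$, this is an instance of (2) with $Q=3T-2$. Each $q_t(\xi)$ is either $\xi\log\xi+c_t\xi$ or zero. By Appendix B, the assumptions of Section 2.1 hold with $\kappa=1$ for every $0<\rho<1$.

We may therefore use $K=1$ in (7). Then $\bar\alpha\le\hat\alpha$ whichever nonnegative value of $\kappa$ is inserted in (6), including the value $1/(2(1-\rho))$ used by Neto et al. From a starting point in $\mathcal N(\tau)$, the algorithm applied to (8) thus needs $O(T^{3/2}L)$ iterations with their reference step, and $O(TL)$ iterations with $\alpha_0=\hat\alpha$.

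# 4 Conclusion

A single identity controls the length of the Newton direction, the second-order term in the complementarity products and the error due to the nonlinear objective. It proves the iteration bound of Neto, Sardy and Tseng under their hypotheses, and it justifies a stricter acceptance test whose bound is linear in the dimension. Like the original result, these bounds count iterations for a fixed $\phi$. They do not cover the outer minimization over $\phi$.

# APPENDIX

## A Iteration complexity analysis

Fix $(\mathbf x,\mathbf u)\in\mathcal N(\tau)$ with $\varepsilon>0$, and a step $0<\alpha\le\hat\alpha$. Note that $\hat\alpha<1$. Write

$$
p_t=x_ts_t\ge\tau\varepsilon,\qquad k_t=q_t''(x_t)\,d_{x,t}^2\ge0.
$$

*The identity.* Define $a_t$ and $e_t$ by

$$
s_td_{x,t}=\sqrt{p_t}\,(a_t+e_t),\qquad x_td_{s,t}=\sqrt{p_t}\,(a_t-e_t),
$$

so that $d_{x,t}d_{s,t}=a_t^2-e_t^2$. The first equation of (4) says that $a_t=(\delta\varepsilon-p_t)/(2\sqrt{p_t})$. The other two give $d_x^\top d_s=\sum_tk_t$. Hence

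$$
\sum_{t=1}^Q(e_t^2+k_t)\;=\;\sum_{t=1}^Qa_t^2\;=\;\frac14\sum_{t=1}^Q\Big(\frac{\delta^2\varepsilon^2}{p_t}-2\delta\varepsilon+p_t\Big)\;\le\;\gamma Q\varepsilon, \tag{9}
$$

where the inequality uses $p_t\ge\tau\varepsilon$ and $\sum_tp_t=Q\varepsilon$. In particular, each $a_t^2$ and each $e_t^2+k_t$ is at most $\gamma Q\varepsilon$.

*The new point.* By (9), the bound $4\gamma\tau<1$ and the first entry of (7),

$$
\frac{\alpha|d_{x,t}|}{x_t}=\frac{\alpha|a_t+e_t|}{\sqrt{p_t}}\le2\alpha\sqrt{\frac{\gamma Q}{\tau}}\le\frac{\alpha\sqrt Q}{\tau}\le\rho.
$$

Thus $\mathbf x[\alpha]>\mathbf 0$, and $A\mathbf x[\alpha]=\mathbf b$ because $Ad_x=\mathbf 0$. Multiplying out and using (4) gives

$$
x_t[\alpha]s_t[\alpha]=(1-\alpha)p_t+\alpha\delta\varepsilon+\alpha^2(a_t^2-e_t^2)+R_t, \tag{10}
$$

where

$$
R_t=x_t[\alpha]\big(q_t'(x_t[\alpha])-q_t'(x_t)-\alpha q_t''(x_t)d_{x,t}\big).
$$

Condition (3) and the concavity of $q_t'$ give $-\kappa\alpha^2k_t\le R_t\le0$.

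*Acceptance.* We use (9) to bound the average of (10) from above and each entry from below:

$$
\varepsilon[\alpha]\ \le\ \big(1-\alpha+\alpha\delta+\alpha^2\gamma\big)\varepsilon, \tag{11}
$$

$$
x_t[\alpha]s_t[\alpha]\ \ge\ \big((1-\alpha)\tau+\alpha\delta-\alpha^2\gamma KQ\big)\varepsilon. \tag{12}
$$

In (12) we used $e_t^2+\kappa k_t\le K(e_t^2+k_t)$. Subtracting $\tau$ times (11) from (12) yields

$$
x_t[\alpha]s_t[\alpha]-\tau\varepsilon[\alpha]\ \ge\ \alpha\varepsilon\big(\delta(1-\tau)-\alpha\gamma(KQ+\tau)\big)\ \ge\ 0
$$

by the second entry of (7). So the new point lies in $\mathcal N(\tau)$. By the third entry of (7), inequality (11) gives $\varepsilon[\alpha]\le(1-\alpha\nu)\varepsilon$. Hence (5) holds whenever $\alpha_0\le\alpha\le\hat\alpha$.

Finally, $n$ acceptable steps leave $\varepsilon\le(1-\alpha_0\nu)^n\varepsilon^{\rm init}\le e^{-n\alpha_0\nu}\varepsilon^{\rm init}$. This is at most $\varepsilon^{\rm final}$ once $n\ge L/(\alpha_0\nu)$. ∎

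## B Checking condition (3) for the entropy

The zero function satisfies all the assumptions. For $q_t(\xi)=\xi\log\xi+c_t\xi$, with $q_t(0)=0$, the derivative $\log\xi+1+c_t$ is increasing and concave. Put $r=\eta/\xi>-1$. Since $\log(1+r)\ge r/(1+r)$, the left side of (3) satisfies

$$
\xi(1+r)\big(\log(1+r)-r\big)\ \ge\ -\xi r^2\ =\ -q_t''(\xi)\eta^2.
$$

So (3) holds with $\kappa=1$ for every $0<\rho<1$.

## C The backtracking rule

Let $\alpha_0\le\hat\alpha$ and $\rho(1+\varrho)\ge1$. The first term of $1,\varrho,\varrho^2,\ldots$ that does not exceed $\alpha_0$ has the form $\alpha=\sigma\alpha_0$ with $\varrho<\sigma\le1$. By Appendix A, this step stays in $\mathcal N(\tau)$. By (11) and $\alpha_0\gamma\le\rho(1-\delta)$,

$$
\varepsilon[\alpha]\le\big(1-\alpha_0(1-\delta)\,\sigma(1-\sigma\rho)\big)\varepsilon.
$$

Since

$$
\sigma(1-\sigma\rho)-(1-\rho)=(1-\sigma)\big(\rho(1+\sigma)-1\big)\ge0,
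$$

the step is acceptable, and the search stops there at the latest.

Some restriction on $\varrho$, or a safeguard, is necessary. Take $Q=2$, $q_t(\xi)=\xi^2/2$ and no equality constraints, with $\tau=10^{-4}$, $\delta=1/2$ and $\mathbf x=(\sqrt\tau,\sqrt{2-\tau})$. This point lies in $\mathcal N(\tau)$, with $\varepsilon=1$ and $e_t=R_t=0$. By (10),

$$
\varepsilon[1]\ge\frac{a_1^2}{2}=\frac{(\delta-\tau)^2}{8\tau}>1,
$$

so the full step is rejected. Equation (10) also gives $\varepsilon[\alpha]\ge1-\alpha$. Hence, if $\varrho<\alpha_0\nu$, every later trial step is rejected as well.
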